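# PAPR Reduction Leaks: The Price of Revealing Only the Sum in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning is often credited with showing the server only the sum of the local updates. AirGC-CD meets a peak-power limit by clipping a Gaussian-circulant sketch, and its decoded sum is exactly unbiased. We ask what else its waveform carries. The same block turns out to be an unbiased sketch of the third-moment tensor of the individual updates. We then prove that leakage cannot be designed away. Suppose that $d$-dimensional updates are sent over $m$ channel uses at signal-to-noise ratio (SNR) $\rho$, and that at most $\ell$ nats may be revealed beyond the sum. Over all unbiased, peak-limited schemes with a linear receiver, the least mean-squared error $D$ satisfies
$$D+1=\big(1+O(\Gamma^{-1/2})\big)\frac dm\Big(1+\frac\Gamma\rho\Big),\qquad \Gamma=d\big(1-e^{-2L/(d-1)}\big),\qquad L=\ln\frac{m\min\{1,\rho\}}{\ell}.$$
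The encoders may be arbitrary randomized block maps and may share secret keys. With many devices, no shared keys and bounded SNR, no nonlinear receiver does better to first order. For fixed $\ell>0$ and $\rho$, we have $\Gamma\sim2\ln m$, the peak-to-average power ratio (PAPR) of an unclipped Gaussian block. Bounded leakage therefore costs the entire back-off that PAPR reduction was meant to save.

## I. Introduction

In over-the-air computation (AirComp), edge devices (EDs) transmit together and the channel adds their signals. With a common linear encoder, the parameter server (PS) observes a noisy function of the sum alone. The channel thus provides the guarantee for which digital systems need a secure aggregation protocol [3], [4].

Linear encoders produce large peaks, which are costly for power amplifiers [2]. Jang, Lyu, and Yang [1] address this with AirGC-CD. Each ED applies a Gaussian-circulant sketch and clips it, and a single Bussgang gain removes the bias.

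Their analysis treats the clipping residual as noise, because its contribution averages to zero over the seed. The PS, however, knows the seed, and so does every ED that receives the broadcast. To them the residual is a known nonlinear function of the individual updates.

### A. Related Work and Research Challenges

**Table I. Position of this work.**

| Work | Peak limit | Privacy question |
|---|---|---|
| Clipped AirComp [1], [2] | Yes | Not studied |
| Privacy of aggregates [5]–[7] | No | What the sum reveals |
| Secure compute-and-forward [8], [9] | Mainly average power | Revealing only a finite-group sum |
| This work | Yes | Error cost of revealing only a real sum |

**C1) Leakage beyond the sum.** Existing analyses bound what an aggregate discloses about one participant, by mutual information [5], [6] or differential privacy [7]. They start from an observation of the aggregate, which is the premise that waveform clipping breaks. The closest impossibility result we know is due to Vatedka, Kashyap, and Thangaraj [8]. They show that perfectly secure two-user modular addition over the adder channel is impossible with finitely supported inputs. This does not quantify the estimation error caused by a given leakage budget.

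**C2) A converse for block encoders.** Clipping is only one way to reduce peaks. Tone reservation and Kashin representations [10] act on the whole block. An ED could also hide its residual under noise that is correlated across symbols or EDs. Per-symbol leakages then need not add up, so a symbolwise argument does not suffice.

**Research question.**

> ***RQ: Can any encoder reduce the PAPR of unbiased AirComp while revealing only the sum? If not, what is the best trade-off between leakage and error?***

### B. Contributions

- **A hidden sketch:** One AirGC-CD block gives an unbiased estimate of $K^{-1}\sum_k\langle\mathbf u_k,\mathbf v\rangle^3/\|\mathbf u_k\|^2$ in any chosen direction $\mathbf v$, with variance $O(1/m)$ at a fixed clipping ratio and SNR.
- **A general converse:** We give a finite-length error bound for all block encoders under a leakage budget. A midpoint test detects saturation, and a spherical Brascamp–Lieb inequality adds up the evidence across dependent symbols.
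- **The optimal trade-off:** For linear receivers the bound has the sharp leading constant, uniformly in the SNR, the compression ratio and the number of EDs. It is exact at zero leakage.
- **The optimal clipping ratio:** When $m$ and $L$ are $o(d)$, AirGC-CD itself attains the trade-off, with $\gamma^2=2\ln(m\rho/\ell)$.

### C. Notations

Logarithms are natural, $x_+=\max\{x,0\}$, and $\mathtt{clip}_\gamma$ is the projection onto $[-\gamma,\gamma]$. The standard normal density is $\phi$. The unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$. Unless stated otherwise, $z$ is $\sqrt d$ times one coordinate of a uniform point on this sphere, so that $\mathbb Ez^2=1$ and $\mathbb Ez^4\le3$. We write
$$R(\gamma)=\mathbb E(|z|-\gamma)_+^2,$$
and $R_\infty(\gamma)$ for the same quantity with $z$ standard normal.

## II. System Model

There are $K\ge2$ EDs with updates $\mathbf u_1,\dots,\mathbf u_K$ in the unit ball of $\mathbb R^d$. Their average is $\bar{\mathbf u}$. We assume $d\ge8$ and $m\le d$.

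**Channel modeling.** After normalizing the channel of [1], the PS receives
$$\mathbf y=\mathbf x+\mathbf n,\qquad \mathbf x=\frac1K\sum_{k=1}^K\mathbf x_k,\qquad \mathbf x_k\in[-1,1]^m,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\mathbf I_m/\rho).\tag{1}$$
For unit channel gains, $\rho=K^2P_{\rm pk}/N_0$. This is $K$ times the quantity $\mathtt{SNR}$ of [1].

**Schemes.** ED $k$ sends an arbitrary measurable function $\mathbf x_k(\mathbf u_k,\psi,\zeta_k)$ of its update, a public seed $\psi$ and private randomness $\zeta_k$. The update tuple, the seed, the tuple $(\zeta_k)_k$ and the noise are mutually independent. The $\zeta_k$ may be correlated with each other, which models secret keys. If they are independent, the scheme is *keyless*.

The receiver outputs $\hat{\mathbf u}(\mathbf y,\psi)$. It is *linear* if this map is affine in $\mathbf y$ for each seed. We require $\mathbb E\hat{\mathbf u}=\bar{\mathbf u}$ for every tuple of updates, and define
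$$D=\sup_{\mathbf u_1,\dots,\mathbf u_K}\mathbb E\|\hat{\mathbf u}-\bar{\mathbf u}\|^2 .$$

**Leakage.** We use the conditional mutual information that secure aggregation requires to vanish [4]:
$$\mathcal L=\sup\ I(\mathbf u_1,\dots,\mathbf u_K;\mathbf y\mid\bar{\mathbf u},\psi).\tag{2}$$
The supremum is over joint laws of the updates. We write $\mathcal L_{\rm iid}$ for the value under independent uniform unit vectors.

The converse uses only unit-norm updates. It therefore also holds when the norms are public and used for power control.

## III. Clip-and-Debias and Its Leakage

### A. Encoding and Decoding

Let the seed generate precoder rows $\mathbf p_1,\dots,\mathbf p_m$. Clip-and-debias with ratio $\gamma$ is
$$[\mathbf x_k]_i=\frac{\|\mathbf u_k\|}{\gamma}\,\mathtt{clip}_\gamma\Big(\frac{\langle\mathbf p_i,\mathbf u_k\rangle}{\|\mathbf u_k\|}\Big),\qquad \hat{\mathbf u}=\frac{\gamma}{\alpha m}\sum_{i=1}^m y_i\mathbf p_i,\tag{3}$$
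where $\mathbf x_k=\mathbf 0$ if $\mathbf u_k=\mathbf 0$, and $\alpha=\mathbb E[z\,\mathtt{clip}_\gamma(z)]$. We use two precoders.

- *AirGC-CD* takes the rows of $\mathbf P_\Omega\mathbf C\mathbf D\mathbf J$. Here $\mathbf J$ pads to dimension $\bar d=2^{\lceil\log_2d\rceil}$, $\mathbf D$ applies random signs, $\mathbf C$ is a standard Gaussian circulant, and $\mathbf P_\Omega$ samples $m$ distinct rows. In this case $z$ is standard normal. We fix the transmit scale by the clipping level, so no peak report is sent.
- The *orthogonal* precoder takes $\sqrt d$ times $m$ rows of a Haar orthogonal matrix, as in rotation-based mean estimation [11].

**Proposition 1 (Error and leakage of clipping).** *With the orthogonal precoder, (3) is unbiased, $\alpha\ge1-\sqrt{R(\gamma)}$, and*
$$D+1\le\frac{d}{m\alpha^2}\Big(1+\frac{\gamma^2}{\rho}\Big),\qquad \mathcal L\le\frac{m\rho R(\gamma)}{2\gamma^2}.$$
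*For AirGC-CD, the leakage bound holds with $R_\infty$ in place of $R$.* See Appendix A.

### B. A Second Sketch in the Same Block

Each received symbol is the output of a one-hidden-layer network. Its input $\mathbf p_i$ is known, and its hidden weights are the updates. Third-order Hermite moments are a standard tool for learning such networks [12]. They remain effective with the dependent rows of a circulant.

**Proposition 2 (Cubic sketch).** *Run AirGC-CD on nonzero updates. For a fixed unit vector $\mathbf v$, let*
$$\hat T(\mathbf v)=-\frac1{2m\phi(\gamma)}\sum_{i=1}^m y_i\big(\langle\mathbf p_i,\mathbf v\rangle^3-3\langle\mathbf p_i,\mathbf v\rangle\big).$$
*Then*
$$\mathbb E\hat T(\mathbf v)=\frac1K\sum_k\frac{\langle\mathbf u_k,\mathbf v\rangle^3}{\|\mathbf u_k\|^2},\qquad \operatorname{Var}\hat T(\mathbf v)\le\frac{3}{2m\phi(\gamma)^2}\Big(1+\frac1\rho+\frac{8m}{\bar d-1}\Big).$$
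See Appendix B.

Computing $\hat T(\mathbf v)$ costs one fast sketch. The cubic form that it estimates determines the updates up to order whenever they are linearly independent [13]. A short block cannot recover that whole form, but it can test candidate updates. In particular, it can separate configurations with identical sums and norms.

## IV. Theoretical Analysis

### A. The Linear Part of an Arbitrary Encoder

Fix a scheme and a seed. For a unit vector $\mathbf v$, define the mean encoder
$$\mathbf F(\mathbf v)=\frac1K\sum_k\mathbb E_{\zeta_k}\mathbf x_k(\mathbf v,\psi,\zeta_k)\in[-1,1]^m .$$
With $\mathbf v$ uniform, its linear part is
$$\mathbf A=\sqrt d\,\mathbb E_{\mathbf v}[\mathbf F(\mathbf v)\mathbf v^\top]\in\mathbb R^{m\times d}.$$
Denote the rows of $\mathbf A$ by $\mathbf a_i$ and its singular values by $\sigma_1,\dots,\sigma_m$. Bessel's inequality gives $\|\mathbf a_i\|\le1$.

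A bounded function with a large slope must bend, and bending is visible to a midpoint test. The following lemma is a spherical version of the harmonic analysis of linearity tests; compare [14].

**Lemma 1 (Midpoint defect).** *Let $\mathbf v,\mathbf v'$ be independent uniform unit vectors, let $\boldsymbol\mu=(\mathbf v+\mathbf v')/2$, and put*
$$\Delta f=f(\mathbf v)+f(\mathbf v')-\mathbb E[f(\mathbf v)+f(\mathbf v')\mid\boldsymbol\mu].$$
*Given $F:\mathbb S^{d-1}\to[-1,1]$ and a unit vector $\mathbf e$, let $f(\mathbf v)=\mathbb E[F(\mathbf v)\mid\langle\mathbf e,\mathbf v\rangle]$ and $\beta=\sqrt d\,\mathbb E[F(\mathbf v)\langle\mathbf e,\mathbf v\rangle]$. Then*
$$\mathbb E\big[\Delta f\cdot(F(\mathbf v)+F(\mathbf v'))\big]=\mathbb E(\Delta f)^2\ge\tfrac12\,\mathbb E(|\beta z|-1)_+^2 .$$
See Appendix C.

The next lemma combines $m$ such tests. It assumes no independence among the transmitted symbols, and the analyst is free to choose the test directions.

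**Lemma 2 (Defects add up to leakage).** *There are numbers $I_\psi\ge0$ with $\mathbb EI_\psi\le\mathcal L$ that have the following property. For all unit vectors $\mathbf e_i$ and weights $c_i\in[0,\rho]$ satisfying $\sum_ic_i\mathbf e_i\mathbf e_i^\top\preceq\mathbf I_d$,*
$$\sum_{i=1}^mc_i\,\mathbb E_z\big(|\langle\mathbf a_i,\mathbf e_i\rangle z|-1\big)_+^2\le720\,I_\psi .$$
*The statement also holds with $\mathcal L_{\rm iid}$ in place of $\mathcal L$ and $80K^2$ in place of $720$.* See Appendix D.

We choose the directions from the singular value decomposition of $\mathbf A$. For $s>0$, define the Huber function
$$H_s(\sigma)=\begin{cases}\sigma^2,&0\le\sigma\le s^{-1/2},\\ 2\sigma s^{-1/2}-s^{-1},&\sigma>s^{-1/2}.\end{cases}$$

**Proposition 3 (Privacy forces back-off).** *If $\mathcal L\le\ell$, then for all $0<s\le\rho$ and $0<\gamma<\sqrt d$,*
$$\frac1m\,\mathbb E\sum_{j=1}^mH_s(\sigma_j)\le q_s(\gamma):=\frac1{\gamma^2}+54\sqrt{\frac{\ell}{msR(\gamma)}}.\tag{4}$$
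See Appendix E.

The first term in (4) is the power of a linear encoder backed off by $\gamma^2$. The second is small when the budget is well below $msR(\gamma)$, the scale of the clipping leakage in Proposition 1.

### B. Converse

**Theorem 1 (Finite-length converse).** *Consider an unbiased scheme with $\mathcal L\le\ell$, and let $0<\gamma<\sqrt d$.*

*(i) If the receiver is linear, then with $\bar\rho=\min\{1,\rho\}$,*
$$D+1\ge\frac dm\Big(1+\frac1{\rho\,q_{\bar\rho}(\gamma)}\Big).$$

*(ii) If the scheme is keyless and the receiver is arbitrary, then for every $\eta\in(0,1]$,*
$$D+1\ge\frac d{m\rho}\Big(q_{\rho\eta/2}(\gamma)+2\eta+\frac2{K\eta}\Big)^{-1}.$$

*If only $\mathcal L_{\rm iid}\le\ell$ is assumed, both bounds hold with $\ell$ replaced by $K^2\ell/9$ in (4).* See Appendix F.

### C. The Optimal Trade-off

For $0\le\ell<m\bar\rho$, set
$$L=\ln\frac{m\bar\rho}{\ell}\in(0,\infty],\qquad \Gamma=\Gamma_d(L):=d\big(1-e^{-2L/(d-1)}\big).$$
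Let $D^\star(\ell)$ be the infimum of $D$ over unbiased schemes with a linear receiver and $\mathcal L\le\ell$.

**Theorem 2 (Price of revealing only the sum).** *At zero leakage,*
$$D^\star(0)+1=\frac dm\Big(1+\frac d\rho\Big).$$
*Moreover, there are absolute constants $C$ and $\Gamma_0$ such that the following hold whenever $\Gamma\ge\Gamma_0$.*

*(i) The optimal error satisfies*
$$\left|\frac{D^\star(\ell)+1}{\frac dm\left(1+\frac\Gamma\rho\right)}-1\right|\le\frac C{\sqrt\Gamma}.$$
*The upper bound is attained by (3) with the orthogonal precoder, which uses no keys.*

*(ii) Every keyless unbiased scheme with $\mathcal L\le\ell$, whatever its receiver, satisfies*
$$D+1\ge\frac{d\,\Gamma}{m\rho}\Big(1+\frac C{\sqrt\Gamma}+\frac{4\Gamma}{\sqrt K}\Big)^{-1}.$$
See Appendix G.

Parts (i) and (ii) agree to first order when $\Gamma\to\infty$, $K/\Gamma^2\to\infty$ and $\rho=o(\Gamma)$.

The worst-case law in (2) is not responsible for the price. Passing to $\mathcal L_{\rm iid}$ lowers $\Gamma$ in the converse by at most $6\ln K$. The same first-order answer therefore holds for independent uniform updates when $\ln K=o(\Gamma)$.

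**Corollary 1 (Consequences for clipping).**

*(i) Suppose $L\to\infty$, $L=o(d)$ and $m=o(d)$. Then AirGC-CD with $\gamma^2=2\ln(m\rho/\ell)$ has $\mathcal L\le\ell$ and $D=(1+o(1))D^\star(\ell)$.*

*(ii) For every $M$ there are $c_M>0$ and $d_M$ with the following property. If $\rho\le1$ and $d\ge d_M$, every unbiased scheme with a linear receiver and $D+1\le Md/(m\rho)$ has $\mathcal L\ge c_Mm\rho$.*

See Appendix G.

The whole block carries at most $m\rho/2$ nats. By (ii), a linear-receiver scheme that keeps the low-SNR benefit of clipping must leak a constant fraction of that amount.

## V. Numerical Example

The following values are evaluations of closed-form expressions, not simulations. We take the setting of [1] with $K=20$, $m=16{,}384$ and $\mathtt{SNR}=0$ dB. Then $\rho=20$, and the ratio prescribed in [1] is $\gamma\approx0.636$.

Compare two configurations of unit updates, both with sum zero.

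- The first consists of ten antipodal pairs. It gives $\mathbf x=\mathbf 0$.
- The second consists of one antipodal pair and six copies of three coplanar vectors at $120^\circ$.

The squared third orthonormal Hermite coefficient of $\mathtt{clip}_\gamma/\gamma$ is $2\phi(\gamma)^2/3$. Keeping only this term, the Kullback–Leibler divergence between the two laws of $(\mathbf y,\psi)$ is at least
$$\frac{m\rho}2\Big(\frac6{20}\Big)^2\Big(3-\frac68\Big)\frac{2\phi(\gamma)^2}3>2300\ \text{nats}.$$
Without clipping it would be zero.

At $\gamma=4$, Proposition 1 guarantees $\mathcal L<0.07$ nats. The channel-noise factor $\gamma^2/\alpha^2$ then rises from $1.79$ to $16.0$, or by about $9.5$ dB. The constants in Theorem 1 are not optimized and are too large to certify that loss at this block length.

## VI. Conclusion

Debiasing removes the clipping residual from the mean of the estimate, but leaves it in the receiver's view. Every peak-limited encoder with a linear receiver faces the same obstacle. The best attainable effective PAPR is $(1+o(1))\Gamma$, which grows from $2\ln(m\bar\rho/\ell)$ to $d$ as the leakage budget tends to zero. Clipping at the appropriate level attains it.

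The results concern one block without feedback inside the block. For nonlinear receivers, sharpness is proved only for keyless schemes with $K\gg\Gamma^2$ and $\rho\ll\Gamma$. The remaining cases are open here. Secure compute-and-forward [8], [9] suggests that coding can help when there are few EDs.

## Appendix A: Proof of Proposition 1

**Error.** For a unit vector $\mathbf u$, rotation invariance gives $\mathbb E[\mathbf p_i\,\mathtt{clip}_\gamma(\langle\mathbf p_i,\mathbf u\rangle)]=\alpha\mathbf u$. Hence (3) is unbiased. By Cauchy–Schwarz,
$$1-\alpha=\mathbb E[z(z-\mathtt{clip}_\gamma(z))]\le\sqrt{R(\gamma)}.$$

The rows are orthogonal and have squared norm $d$. The noiseless estimate of one unit update therefore has second moment at most $d/(m\alpha^2)$, and mean-squared error at most $d/(m\alpha^2)-1$. Homogeneity and convexity extend this error bound to the average of $K$ updates in the ball. The channel noise adds $d\gamma^2/(m\alpha^2\rho)$.

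**Leakage.** Let $Q$ be the Gaussian law with mean $(\langle\mathbf p_i,\bar{\mathbf u}\rangle/\gamma)_i$ and covariance $\mathbf I_m/\rho$. It depends only on $(\bar{\mathbf u},\psi)$. The information in (2) is thus at most the expected divergence of the true conditional law of $\mathbf y$ from $Q$, namely
$$\frac\rho2\sum_i\mathbb E\Big(x_i-\frac{\langle\mathbf p_i,\bar{\mathbf u}\rangle}{\gamma}\Big)^2 .$$
Each difference is an average of $K$ clipping errors, each with second moment at most $R(\gamma)/\gamma^2$. This gives the bound. Only the law of a single row was used, so the argument also covers AirGC-CD. ∎

## Appendix B: Proof of Proposition 2

Write $\mathrm{He}_3(t)=t^3-3t$. For a unit vector $\mathbf u$, put
$$\varphi(\mathbf p)=\gamma^{-1}\mathtt{clip}_\gamma(\langle\mathbf p,\mathbf u\rangle)\,\mathrm{He}_3(\langle\mathbf p,\mathbf v\rangle).$$

**Mean.** Given $(\mathbf D,\Omega)$, every row is standard Gaussian. For a standard normal $Z$, integration by parts gives
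$$\mathbb E[\mathtt{clip}_\gamma(Z)\mathrm{He}_3(Z)]=\mathbb E[\mathbb 1_{|Z|<\gamma}(Z^2-1)]=-2\gamma\phi(\gamma).$$
Hence $\mathbb E[\varphi(\mathbf p_i)\mid\mathbf D,\Omega]=-2\phi(\gamma)\langle\mathbf u,\mathbf v\rangle^3$. Summing over the EDs gives the stated mean.

**Variance.** The function $\varphi$ is even, satisfies $\mathbb E\varphi^2\le6$, and depends only on a two-dimensional projection of $\mathbf p$. Let $\mathbf M_{ij}$ be the conditional cross-covariance of the projections of rows $i$ and $j$, in an orthonormal basis.

The Hermite expansion of $\varphi$ has no linear term, and correlations in degree $n$ are at most $\|\mathbf M_{ij}\|_{\rm op}^n$. The conditional covariance of $\varphi(\mathbf p_i)$ and $\varphi(\mathbf p_j)$ is therefore at most $6\|\mathbf M_{ij}\|_F^2$.

For $i\ne j$, each entry of $\mathbf M_{ij}$ has the form $\sum_n\epsilon_n\epsilon_{n+\delta}b_nb'_{n+\delta}$. Here the $\epsilon_n$ are the random signs, $\mathbf b$ and $\mathbf b'$ are padded unit vectors, and $\delta$ is the lag between the rows. With the sampled rows listed in random order, $\delta$ is a uniform nonzero residue modulo $\bar d$.

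Each product of two signs occurs at most twice. The mean square of an entry, given $\delta$, is thus at most $2\sum_nb_n^2(b'_{n+\delta})^2$. Averaging over $\delta$ and summing the four entries gives $\mathbb E\|\mathbf M_{ij}\|_F^2\le8/(\bar d-1)$.

The conditional mean is constant, so
$$\operatorname{Var}\Big(\frac1m\sum_i\varphi(\mathbf p_i)\Big)\le\frac6m\Big(1+\frac{8m}{\bar d-1}\Big).$$
By convexity, the same bound holds after averaging over the EDs with weights $\|\mathbf u_k\|\le1$. The channel noise contributes an uncorrelated term of variance $6/(m\rho)$. Dividing by $4\phi(\gamma)^2$ gives the claim. ∎

## Appendix C: Proof of Lemma 1

Put $\lambda=\|\boldsymbol\mu\|$ and $\hat{\boldsymbol\mu}=\boldsymbol\mu/\lambda$. The direction $\hat{\boldsymbol\mu}$ is uniform and independent of $\lambda$. We can write
$$\mathbf v=\boldsymbol\mu+\sqrt{1-\lambda^2}\,\mathbf w,\qquad \mathbf v'=\boldsymbol\mu-\sqrt{1-\lambda^2}\,\mathbf w,\tag{5}$$
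where, given $\boldsymbol\mu$, the vector $\mathbf w$ is uniform on the unit sphere of $\boldsymbol\mu^\perp$.

Let $f_n$ be the degree-$n$ spherical harmonic component of $f$. The Funk–Hecke formula and Laplace's integral representation [17] state that
$$\mathbb E[f_n(\mathbf v)\mid\boldsymbol\mu]=G_n(\lambda)f_n(\hat{\boldsymbol\mu}),\qquad G_n(\lambda)=\mathbb E_\xi\big(\lambda+\mathrm i\sqrt{1-\lambda^2}\,\xi\big)^n,$$
where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. For any square-integrable $f$ and $g$, it follows that
$$\mathbb E[\Delta f\,\Delta g]=\sum_{n\ge1}\big(2-4\,\mathbb EG_n(\lambda)^2\big)\langle f_n,g_n\rangle.\tag{6}$$

Let $t=\langle\mathbf v,\mathbf v'\rangle$. Then $\lambda^2=(1+t)/2$, $\mathbb Et=0$ and $\mathbb Et^2=1/d$. Since $G_1(\lambda)=\lambda$, the coefficient for $n=1$ vanishes. For $n\ge2$,
$$|G_n(\lambda)|\le\mathbb E_\xi\big[\lambda^2+(1-\lambda^2)\xi^2\big]=\frac{d+(d-2)t}{2(d-1)}.$$
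Thus $4\,\mathbb EG_n(\lambda)^2\le(d^2+d)/(d-1)^2<3/2$ for $d\ge8$. All remaining coefficients in (6) are at least $1/2$.

The map $F\mapsto f$ averages over the rotations fixing $\mathbf e$. It is an orthogonal projection within each degree, so (6) gives $\mathbb E[\Delta f\,\Delta F]=\mathbb E(\Delta f)^2$. Together with $\mathbb E[\Delta f\mid\boldsymbol\mu]=0$, this proves the equality.

The linear component of $f$ is $\beta z$, where $z=\sqrt d\langle\mathbf e,\mathbf v\rangle$. Since $|f|\le1$,
$$\sum_{n\ge2}\|f_n\|^2=\mathbb E(f-f_0-\beta z)^2\ge\mathbb E(|f_0+\beta z|-1)_+^2\ge\mathbb E(|\beta z|-1)_+^2 .$$
The last step holds because the third expression is convex and even in the constant $f_0$. ∎

## Appendix D: Proof of Lemma 2

We use the spherical Brascamp–Lieb inequality, proved in [15] for orthonormal bases and in [16] for decompositions of the identity. Let $\mathbf w$ be uniform on a unit sphere, and let unit vectors $\mathbf e_i$ and weights $b_i\ge0$ satisfy $\sum_ib_i\mathbf e_i\mathbf e_i^\top\preceq\mathbf I$. Then, for positive functions $g_i$,
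$$\mathbb E\prod_ig_i(\langle\mathbf e_i,\mathbf w\rangle)^{b_i/2}\le\prod_i\big(\mathbb Eg_i(\langle\mathbf e_i,\mathbf w\rangle)\big)^{b_i/2}.\tag{7}$$
The version with $\preceq$ follows from the version with equality by adding directions that carry constant functions.

**The law of the updates.** Fix an integer $1\le r\le K/2$ and order the EDs uniformly at random. Give $\mathbf v$ to the first $r$ and $\mathbf v'$ to the next $r$. Give independent uniform unit vectors to the rest.

Let $\mathcal S=(\boldsymbol\mu,\bar{\mathbf u})$, let $\mathbf w$ be as in (5), and let $I_\psi=I(\mathbf w;\mathbf y\mid\mathcal S)$ for the fixed seed $\psi$. The chain rule and data processing give
$$\mathbb EI_\psi\le I(\mathbf w,\boldsymbol\mu;\mathbf y\mid\bar{\mathbf u},\psi)\le I(\mathbf u_1,\dots,\mathbf u_K;\mathbf y\mid\bar{\mathbf u},\psi).$$
Given $\mathcal S$, the vector $\mathbf w$ is still uniform on the sphere of $\boldsymbol\mu^\perp$. The seed stays fixed from now on.

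**The test.** Apply Lemma 1 to $(F_i,\mathbf e_i)$ to obtain $f_i$, and set $h_i=\Delta f_i/4$. Then
$$|h_i|\le1,\qquad \mathbb E[h_i\mid\mathcal S]=0,\qquad \mathbb Eh_i^2\ge\tfrac1{32}\,\mathbb E\big(|\langle\mathbf a_i,\mathbf e_i\rangle z|-1\big)_+^2.\tag{8}$$
The random ordering gives
$$\mathbb E[\mathbf y\mid\mathbf v,\mathbf v']=\frac rK\big(\mathbf F(\mathbf v)+\mathbf F(\mathbf v')\big)+\text{a constant vector},$$
however the keys are correlated. Lemma 1 therefore yields $\mathbb E[h_iy_i]=(4r/K)\,\mathbb Eh_i^2$.

Put $\theta=r/(5K)\le1/10$. Let $h_i'$ be $h_i$ evaluated at a fresh copy $\mathbf w'$, drawn independently given $\mathcal S$. The Donsker–Varadhan inequality, applied to the conditional law of $\mathbf w$ given $(\mathbf y,\mathcal S)$, gives
$$I_\psi\ge\frac{4r\theta}K\sum_ic_i\,\mathbb Eh_i^2-\mathbb E\ln\mathbb E_{\mathbf w'}\exp\Big(\theta\sum_ic_ih_i'y_i\Big).\tag{9}$$

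**The exponential moment.** The noise is independent of $(\mathbf x,\mathcal S)$. By Jensen's inequality, we may move its expectation inside the logarithm. Since $c_i\le\rho$, the subtracted term in (9) is at most
$$\mathbb E\ln\mathbb E_{\mathbf w'}\exp\Big(\sum_ic_i\chi_i\Big),\qquad \chi_i=\theta x_ih_i'+\tfrac12\theta^2(h_i')^2.\tag{10}$$

Let $\tilde{\mathbf e}_i$ be the normalized projection of $\mathbf e_i$ onto $\boldsymbol\mu^\perp$, which is almost surely defined. Given $(\mathbf x,\mathcal S)$, the variable $\chi_i$ is a function of $\langle\tilde{\mathbf e}_i,\mathbf w'\rangle$.

We claim that $\sum_ic_i\tilde{\mathbf e}_i\tilde{\mathbf e}_i^\top\preceq4\mathbf I$. The indices with $\langle\mathbf e_i,\hat{\boldsymbol\mu}\rangle^2\le1/2$ contribute at most $2\mathbf I$, since normalization at most doubles their projected terms. The other indices have total weight at most $2$, because $\sum_ic_i\langle\mathbf e_i,\hat{\boldsymbol\mu}\rangle^2\le1$.

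Apply (7) in $\boldsymbol\mu^\perp$ with $b_i=c_i/4$ and $g_i=e^{8\chi_i}$. This bounds (10) by
$$\sum_i\frac{c_i}8\,\mathbb E\ln\mathbb E_{\mathbf w'}e^{8\chi_i}.$$
We have $|8\chi_i|\le8.4\,\theta|h_i'|\le1$ and $\mathbb E_{\mathbf w'}h_i'=0$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\tfrac18\ln\mathbb E_{\mathbf w'}e^{8\chi_i}\le\tfrac18(4+8.4^2)\,\theta^2\,\mathbb E_{\mathbf w'}(h_i')^2\le10\,\theta^2\,\mathbb E_{\mathbf w'}(h_i')^2 .$$

**Conclusion.** Substituting into (9) and using (8),
$$I_\psi\ge\frac{2r^2}{5K^2}\sum_ic_i\,\mathbb Eh_i^2\ge\frac{r^2}{80K^2}\sum_ic_i\,\mathbb E\big(|\langle\mathbf a_i,\mathbf e_i\rangle z|-1\big)_+^2 .$$
The choice $r=\lfloor K/2\rfloor\ge K/3$ gives the first claim. For $r=1$ the updates are independent and uniform, which gives the second. ∎

## Appendix E: Proof of Proposition 3

Fix the seed. Form $\mathbf B$ from $\mathbf A$ by replacing each singular value $\sigma_j$ with $\min\{\sqrt s\,\sigma_j,1\}$. Write its rows as $\sqrt{c_i}\,\mathbf e_i$, where the $\mathbf e_i$ are unit vectors.

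We have $\sum_ic_i\mathbf e_i\mathbf e_i^\top=\mathbf B^\top\mathbf B\preceq\mathbf I$. Also $\mathbf B\mathbf B^\top\preceq s\mathbf A\mathbf A^\top$, so $c_i\le s\|\mathbf a_i\|^2\le\rho$. Hence Lemma 2 applies.

Put $\beta_i=\langle\mathbf a_i,\mathbf e_i\rangle$. If $\beta_i\ge1/\gamma$, then $\mathbb E(|\beta_iz|-1)_+^2\ge\beta_i^2R(\gamma)$. Therefore
$$\sum_ic_i(\beta_i-1/\gamma)_+^2\le\frac{720\,I_\psi}{R(\gamma)}.$$
By the definition of $\mathbf B$ and Cauchy–Schwarz,
$$\begin{aligned}
s\sum_jH_s(\sigma_j)&=2\sqrt s\operatorname{tr}(\mathbf A\mathbf B^\top)-\|\mathbf B\|_F^2=\sum_i\big(2\sqrt{sc_i}\,\beta_i-c_i\big)\\
&\le\sum_i\Big(\frac{2\sqrt{sc_i}}\gamma-c_i\Big)+2\sqrt s\sum_i\sqrt{c_i}\,(\beta_i-1/\gamma)_+\\
&\le\frac{sm}{\gamma^2}+2\sqrt{\frac{720\,smI_\psi}{R(\gamma)}}.
\end{aligned}$$
Average over the seed using Jensen's inequality, divide by $sm$, and note that $2\sqrt{720}<54$. ∎

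## Appendix F: Proof of Theorem 1

Unbiasedness gives $\mathbb E\|\hat{\mathbf u}\|^2\le D+1$ under every law of the updates.

**Claim (i).** Give every ED the same uniform unit vector $\mathbf v$. Write $\hat{\mathbf u}=\mathbf W\mathbf y+\mathbf b$, where $\mathbf W$ and $\mathbf b$ depend on the seed. Unbiasedness yields
$$1=\mathbb E\langle\hat{\mathbf u},\mathbf v\rangle=d^{-1/2}\,\mathbb E\operatorname{tr}(\mathbf W\mathbf A).$$
The coordinates of $\sqrt d\,\mathbf v$ and $\sqrt\rho\,\mathbf n$ are orthonormal random variables. With $\mathbf M=\mathbf A\mathbf A^\top+\mathbf I/\rho$, Bessel's inequality gives $\mathbb E\|\hat{\mathbf u}\|^2\ge\mathbb E\operatorname{tr}(\mathbf W\mathbf M\mathbf W^\top)$. By Cauchy–Schwarz,
$$d\le(D+1)\,\mathbb E\operatorname{tr}(\mathbf A^\top\mathbf M^{-1}\mathbf A)=(D+1)\,\mathbb E\sum_j\frac{\rho\sigma_j^2}{1+\rho\sigma_j^2}.\tag{11}$$

Take $s=\bar\rho$ and define $\Lambda$ by $\Lambda(H_s(\sigma))=\rho\sigma^2/(1+\rho\sigma^2)$. This function is increasing and continuously differentiable. On $[0,1/s]$ it equals $\rho x/(1+\rho x)$. Beyond that interval, $\sigma$ is affine in $x$ and $\rho\sigma^2\ge1$. Since $t^2/(1+t^2)$ is concave for $t\ge1$, the function $\Lambda$ is concave everywhere.

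The average $m^{-1}\mathbb E\sum_jH_s(\sigma_j)$ is at most $q_s(\gamma)$ by Proposition 3. It is also at most $\mathbb E\|\mathbf A\|_F^2/m\le1\le1/s$. Jensen's inequality thus bounds the expected sum in (11) by $m\rho q_s(\gamma)/(1+\rho q_s(\gamma))$, which proves (i).

**Claim (ii).** We use weakly correlated inputs to limit cooperation among the EDs, in the spirit of maximal-correlation converses such as [18]. Let $\mathbf g,\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$ be independent standard Gaussian vectors, and set
$$\mathbf g_k=\sqrt\eta\,\mathbf g+\sqrt{1-\eta}\,\boldsymbol\xi_k,\qquad \mathbf u_k=\frac{\mathbf g_k}{\|\mathbf g_k\|},\qquad \kappa=\frac{\mathbb E\|\mathbf g\|}{\sqrt d}.$$
Since $\|\mathbf g\|\ge\|\mathbf g\|_1/\sqrt d$, we have $1/2\le\kappa^2\le1$.

Fix the seed. The linear Hermite component of $\mathbf F(\mathbf g/\|\mathbf g\|)$ is $\kappa\mathbf A\mathbf g$. Passing to $\mathbb E[\mathbf x\mid\mathbf g]$ multiplies the component of degree $n$ by $\eta^{n/2}$. The components of degree at least two then have total energy at most $m\eta^2$.

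Given $\mathbf g$, the blocks $\mathbf x_k$ are independent because the scheme is keyless. The fluctuation of $\mathbf x$ about its conditional mean has energy at most $m/K$. These parts are mutually uncorrelated, so
$$\operatorname{Cov}(\mathbf x)=\eta\kappa^2\mathbf A\mathbf A^\top+\mathbf E,\qquad \mathbf E\succeq0,\qquad \operatorname{tr}\mathbf E\le m(\eta^2+1/K).$$

Put $s=\rho\eta\kappa^2\le\rho$. We combine the Gaussian maximum-entropy bound, concavity of $\ln\det$, the inequality $\ln(1+s\sigma^2)\le sH_s(\sigma)$, and Proposition 3:
$$2I(\mathbf g;\mathbf y\mid\psi)\le\mathbb E\ln\det\big(\mathbf I+s\mathbf A\mathbf A^\top+\rho\mathbf E\big)\le sm\,q_s(\gamma)+\rho m(\eta^2+1/K).$$

Any law with mean $\mathbf b$ has divergence at least $\|\mathbf b\|^2/2$ from the standard Gaussian. Hence $\mathbb E\|\mathbb E[\mathbf g\mid\mathbf y,\psi]\|^2\le2I(\mathbf g;\mathbf y\mid\psi)$. On the other hand, unbiasedness gives
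$$\mathbb E\langle\hat{\mathbf u},\mathbf g\rangle=\mathbb E\langle\bar{\mathbf u},\mathbf g\rangle=\kappa\sqrt{\eta d}.$$
By Cauchy–Schwarz, $\eta\kappa^2d\le2(D+1)\,I(\mathbf g;\mathbf y\mid\psi)$. Therefore
$$\frac d{m\rho(D+1)}\le q_s(\gamma)+\frac1{\kappa^2}\Big(\eta+\frac1{K\eta}\Big).$$
Claim (ii) follows because $\kappa^2\ge1/2$ and $q_s$ is nonincreasing in $s$.

For $\mathcal L_{\rm iid}$, use the second form of Lemma 2 throughout. ∎

## Appendix G: Proof of Theorem 2 and Corollary 1

**Spherical tails.** The variable $B=1-z^2/d$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Let $\gamma^2=\Gamma_d(t)$ with $t<\infty$, and put $b=1-\gamma^2/d$, so that $b^{(d-1)/2}=e^{-t}$. Rescaling the beta integral gives
$$\mathbb P(|z|\ge\gamma)=e^{-t}\,\mathbb E\sqrt{\frac{1-B}{1-bB}}.$$
The expectation lies between $\mathbb E\big[|z|/\sqrt{\gamma^2+z^2}\big]$ and $1$. By Cauchy–Schwarz and $\mathbb Ez^2=1$, the lower value is at least $1/\mathbb E[|z|^3(\gamma+|z|)]$. For $\gamma\ge1$ this is at least $1/(5\gamma)$.

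For $x\ge0$, we also have $(1-(\gamma+x)^2/d)_+\le b\,(1-x^2/d)_+$. Integrating the upper tail bound against $2x\,dx$ gives $R(\gamma)\le2de^{-t}/(d+1)$. Thus, when $\gamma^2=\Gamma_d(t)\ge1$,
$$R(\gamma)\le2e^{-t},\qquad R(\gamma-1)\ge\mathbb P(|z|\ge\gamma)\ge\frac{e^{-t}}{5\gamma}.\tag{12}$$
The function $\Gamma_d$ is increasing and $3$-Lipschitz, and $\Gamma_d(0)=0$. In particular, $L\ge\Gamma/3$.

**Zero leakage.** Proposition 1 with $\gamma=\sqrt d$ has $R=0$ and $\alpha=1$. Theorem 1(i) with $\gamma\uparrow\sqrt d$ gives the matching lower bound. Part (ii) at $\ell=0$ follows from Theorem 1(ii) with the same limit and $\eta=K^{-1/2}$.

From now on, $\ell>0$ and $\Gamma$ exceeds a sufficiently large absolute constant.

**Achievability.** Take $\gamma^2=\Gamma_d(L+(\ln\rho)_+)$. Proposition 1 and (12) give $\mathcal L\le m\bar\rho e^{-L}=\ell$ and $\alpha\ge1-\sqrt2e^{-\Gamma/6}$. Moreover, $\gamma^2\le\Gamma+3(\ln\rho)_+$, and
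$$\frac{(\ln\rho)_+}{\rho+\Gamma}\le\frac{\sqrt\rho}{2\sqrt{\rho\Gamma}}=\frac1{2\sqrt\Gamma}.\tag{13}$$
Proposition 1 now gives the upper bound in (i).

**Converse.** Take $\gamma=\sqrt{\Gamma_d(L-5\ln\Gamma)}-1$. The Lipschitz bound and (12) give
$$\gamma^{-2}=\Gamma^{-1}+O(\Gamma^{-3/2}),\qquad R(\gamma)\ge\tfrac15e^{-L}\Gamma^{9/2}.$$
Hence $q_{\bar\rho}(\gamma)=\Gamma^{-1}+O(\Gamma^{-3/2})$, and Theorem 1(i) completes (i).

For (ii), choose $\eta=\max\{K^{-1/2},\Gamma^{-3/2}\}$. Then
$$q_{\rho\eta/2}(\gamma)+2\eta+\frac2{K\eta}\le\frac1\Gamma+O(\Gamma^{-3/2})+\frac4{\sqrt K},$$
and Theorem 1(ii) applies.

**Corollary 1(i).** Integrating the Gaussian tail bound $\mathbb P(|Z|>x)\le e^{-x^2/2}$ gives $R_\infty(\gamma)\le2e^{-\gamma^2/2}$. Proposition 1 then gives $\mathcal L\le\ell$.

In our normalization, [1, Proposition 1] states that
$$D\le\big(\sqrt{\Delta_{\rm sk}}+\sqrt{\Delta_{\rm cl}}\big)^2+\frac{d\gamma^2}{m\rho\alpha^2},\qquad \Delta_{\rm sk}=\frac{d+1}m+\frac1{\bar d-1},$$
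where $\Delta_{\rm cl}=o(d/m)$ and $\alpha\to1$ as $\gamma\to\infty$. We have $\gamma^2=2L+2(\ln\rho)_+$, and $\Gamma\sim2L$ because $L=o(d)$. The claim follows from (13), $m=o(d)$ and Theorem 2(i).

**Corollary 1(ii).** Choose $L_M$, and then $d_M$, so that $\Gamma_d(L_M)>\max\{\Gamma_0,4C^2,2M\}$ for all $d\ge d_M$. If $\mathcal L\le m\rho e^{-L_M}$, Theorem 2(i) gives $D+1>Md/(m\rho)$. We may therefore take $c_M=e^{-L_M}$. ∎
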